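# On the Filter Order at Which Low-pass Detection Needs Eigenvectors: An $N^{1/3}$ Threshold for Dense Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind detectors of low-pass graph signals cluster the leading eigenvectors of the observed covariance. Their analysis assumes a sharp cut-off under both hypotheses. We determine when the eigenvectors are needed, for polynomial filters of the normalized Laplacian of a dense $N$-node stochastic block model. Up to order $N^{1/3-\epsilon}$, every sharp filter is low-pass, so the alternative covered by the existing guarantee is empty. In this range, a ratio of two sample eigenvalues rejects non-low-pass filters and accepts low-pass filters whose stopband and noise are small enough, given Gaussian signals on a growing number of random nodes. The exponent $1/3$ is optimal. At order $N^{1/3+\epsilon}$, we construct a sharp non-low-pass filter that no test based on sample eigenvalues can tell from a low-pass one. This holds for polynomially many samples, at least $N^\epsilon$ random nodes, and noise that is at least inverse-polynomial.

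## I. Introduction

Many methods in graph signal processing assume that the data were produced by a low-pass graph filter [3]. These include methods for networks with hidden nodes [4]. Zhang, He and Wai [2] proposed to test this assumption without knowing the graph, using the $K$-means score of the top $K$ eigenvectors of the sample covariance. Nguyen and Wai [1] extended the test to the case where only $n$ of the $N$ nodes are observed.

The guarantee in [1] makes two assumptions about non-low-pass signals. First, the filter must be *sharp*: its $K$ largest responses stand clear of the rest [1, H2]. Second, the bulk eigenvectors of the graph must not be clusterable [1, H4], which is stated there as a conjecture. Filters in [1] are polynomials, but their order plays no role in the analysis. Yet a sharp filter that is not low-pass must separate a few bulk frequencies from their closest neighbors. This raises a question: *how large must the filter order be before the eigenvectors are needed for detection?*

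We answer it for stochastic block models (SBMs) with fixed edge probabilities. Our contributions are:

- We prove that a sharp non-low-pass filter needs order $N^{1/3-o(1)}$, and we construct one of order $N^{1/3+o(1)}$.
- For orders up to $N^{1/3-\epsilon}$, we show that a large enough eigengap on any $n\ge K+1$ nodes certifies the low-pass property. This removes both assumptions above and gives conditions that are explicit in $n$.
- We show that this improvement stops at the exponent $1/3$. Beyond it, every detector that reads only sample eigenvalues fails in the setting of Theorem 3.

The exponent $1/3$ is familiar from computing extreme eigenvalues of Gaussian matrices [5]. Isolating eigenvalues by polynomials is also the basis of the theory of the Lanczos method [6]. The obstacle here is degree normalization. It perturbs the rescaled adjacency matrix by about $N^{-1/2}$, far more than the spacing $N^{-2/3}$ at the spectral edge, and it depends on that same matrix. The semicircle law [7] and norm bounds [8] for normalized Laplacians do not resolve this scale, and the local law in [9] concerns the unnormalized Laplacian. We use a two-resolvent estimate modeled on those of [10], which treat deterministic observables. For a *known* graph, the benefit of low filter order under node subsampling was studied in [11].

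Section II gives the model, and Section III presents the detector and the results. The proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\beta_k(\cdot)$ for the $k$th largest eigenvalue. The principal submatrix of $P$ on an index set $O$ is $P_{OO}$. Positive constants $c,C$ do not depend on $N$, $n$, the number of samples or the filter. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## II. Problem Statement

Let $G$ have adjacency matrix $A$, degree matrix $D$ and normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$. The eigenvalues of $L$ are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $v_1,\dots,v_N$. We call the indices $i>K$ the *bulk*.

A filter of order $T\ge1$ is a real polynomial $h$ of degree at most $T$. Its coefficients are unrestricted and may depend on $G$. We sort its responses $h(\lambda_i)$ as $|h_1|\ge\dots\ge|h_N|$, allowing ties.

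**Definition 1** ([1], [3]). The filter $h$ is *$K$-low-pass* if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$. The *sharpness* and *flatness* of any filter are
$$\eta(h)=|h_{K+1}|/|h_K|,\qquad \gamma(h)=h_1^2/h_K^2,$$
with $\eta(h)=1$ if $h_K=0$.

A set $O$ of $n$ nodes is observed, with selection matrix $E_o$. The data are
$$y_{o,m}=E_o\big(h(L)x_m+w_m\big),\qquad m=1,\dots,M.$$
The noiseless covariance is $\overline C_o=E_oh(L)^2E_o^\top$, and the sample covariance is $\widehat C_o=M^{-1}\sum_my_{o,m}y_{o,m}^\top$.

**Problem 1.** Let $\mathcal T_0$ be the hypothesis that $h$ is $K$-low-pass, and let $\mathcal T_1$ be its negation. For which orders $T$ can they be distinguished from the eigenvalues of $\widehat C_o$ alone?

## III. Eigenvalue Detection with Partial Observations

A polynomial of low order that is large at one bulk frequency is also large at many others. Under $\mathcal T_1$, at most $K-1$ responses exceed the largest bulk response. The $K$th and $(K+1)$th covariance eigenvalues should therefore not be far apart. This suggests the following test.

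> **Algorithm 1: Eigengap detector**
> 1. **Input:** signals $\{y_{o,m}\}_{m=1}^M$, cut-off $K$, threshold $\delta>0$.
> 2. Compute the top $K+1$ eigenvalues of $\widehat C_o$.
> 3. **Output:** $\mathcal T_0$ if $\beta_{K+1}(\widehat C_o)<\delta\,\beta_K(\widehat C_o)$, and $\mathcal T_1$ otherwise.

### A. Performance Analysis and Its Limits

We work with the dense case of the graph model in [1].

**A1.** The parameters $K\ge2$ and $p\ge r>0$ are fixed, with $p+r<1$. There are $K$ equal blocks with membership matrix $Z$. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with $\mathbb EA=ZBZ^\top$, where $B=pI+r\mathbf 1\mathbf 1^\top$.

Statements about finite samples also use:

**A2.** The vectors $x_m\sim\mathcal N(0,I)$ and $w_m\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of $(G,h,O)$.

Our first result describes how sharp a non-low-pass filter can be.

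**Theorem 1.** *Assume A1 and fix $\epsilon>0$. W.h.p., the following hold for all $T$ simultaneously.*

*(a) Every order-$T$ filter that is not $K$-low-pass satisfies*
$$\eta(h)\ge1-T^2N^{-2/3+\epsilon}.$$

*(b) If $T\ge\max\{15,2K\}$, some order-$T$ filter that is not $K$-low-pass satisfies*
$$\eta(h)\le1/\cosh\big(TN^{-1/3-\epsilon}\big),\qquad\gamma(h)\le2.$$

For $\max\{15,2K\}\le T\le N^{1/3}$, the largest possible value of $1-\eta(h)$ under $\mathcal T_1$ is therefore $T^2N^{-2/3+o(1)}$. In particular, fix $\eta<1$ and let $T\le N^{1/3-\epsilon}$. Then the assumption $\eta(h)\le\eta$ of [1, Theorem 1] already implies $\mathcal T_0$, and a detector that ignores the data is correct on that class.

A useful guarantee at these orders must cover alternatives that are not sharp. The next theorem does so.

**Theorem 2.** *Assume A1, fix $\epsilon>0$, and let $T\le N^{1/3-\epsilon}$. There is a constant $c_0>0$ such that, w.h.p., the following hold for every order-$T$ filter that is not $K$-low-pass and every $n\ge K+1$.*

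*(a) For every set $O$ of $n$ nodes,*
$$\beta_{K+1}(\overline C_o)\ge\frac{n}{80N}\,\beta_K(\overline C_o).$$

*(b) If $O$ is drawn uniformly after $G$ and $h$ are fixed, then with probability at least $1-1/N$,*
$$\beta_{K+1}(\overline C_o)\ge\frac{c_0}{\log N}\,\beta_K(\overline C_o).$$

**Corollary 1.** *Assume A1 and A2. Let $O$ be uniform and independent of $(G,h)$, and let $n,M\to\infty$. Run Algorithm 1 with*
$$\delta=\frac17\max\Big\{\frac n{80N},\frac{c_0}{\log N}\Big\}.$$
*If $h$ is not $K$-low-pass and has order at most $N^{1/3-\epsilon}$, the output is $\mathcal T_1$ w.h.p., for any $\sigma\ge0$. If $h$ is $K$-low-pass and*
$$4\Big(\eta(h)^2+\frac{\sigma^2}{h_K^2}\Big)\Big(\frac Nn+\frac NM\Big)<\delta,\tag{1}$$
*the output is $\mathcal T_0$ w.h.p.*

No condition on flatness or clusterability appears. For example, the filter $(I-L)^2$ has $\eta(h)=O(1/N)$. Without noise, it satisfies (1) however slowly $n$ and $M$ grow.

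The last result shows that no other use of the eigenvalues can raise the exponent.

**Theorem 3.** *Assume A1 and A2, and fix $\epsilon,C_0>0$. Suppose that*
$$T\ge N^{1/3+\epsilon},\qquad n\ge N^\epsilon,\qquad M\le N^{C_0},\qquad\sigma\ge N^{-C_0},$$
*and that $O$ is uniform and independent of $G$. There are random filters $h^0,h^1$, independent of $O$, with these properties.*

*(a) W.h.p., $h^0$ is $K$-low-pass and has bounded order, while $h^1$ is not $K$-low-pass and has order $T$. Both satisfy $1/2\le|h_K|\le3$ and $\gamma(h)\eta(h)\le N^{-2}$.*

*(b) The two laws of the spectrum of $\widehat C_o$ have total variation distance $o(1)$.*

*Hence the two error probabilities of any detector based on this spectrum sum to at least $1-o(1)$.*

For small $\sigma$, the filter $h^0$ satisfies (1). Eigenvalues then distinguish it from every alternative of order $N^{1/3-\epsilon}$, but not from one of order $N^{1/3+\epsilon}$, even when all nodes are observed. Theorem 3 does not restrict detectors that read eigenvectors, such as the one in [1]. Its filters have polynomially large flatness, although the product $\gamma\eta$ that enters [1, Theorem 1] vanishes.

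**Conclusions.** On dense SBMs, order $N^{1/3}$ is where sharp non-low-pass polynomial filters appear and where eigenvalues stop certifying the low-pass property. Sparse graphs and rational filters are not covered. We also do not claim that the factors $n/N$ and $1/\log N$ in Theorem 2 are optimal.

## Appendix: Proofs of the Main Results

**Additional Notations.** All statements get stronger as $\epsilon$ decreases, so assume $\epsilon<1/10$ and put $a=\epsilon/10$. Let $d=N(p/K+r)$ and $\nu=\sum_j\operatorname{Var}A_{ij}\asymp N$, which does not depend on $i$. Define
$$W=\frac{A-\mathbb EA}{\sqrt\nu},\qquad X=\frac A{\sqrt\nu},\qquad \Xi=\frac Dd-I=\frac{\sqrt\nu}{d}\operatorname{diag}(W\mathbf 1),$$
$$Y=(I+\Xi)^{-1/2}X(I+\Xi)^{-1/2}=\frac d{\sqrt\nu}(I-L).$$
The eigenvalues of $Y$ are $t_1\ge\dots\ge t_N$. We write $h(L)=f(Y)$, where $f$ is a polynomial of the same degree as $h$.

Set
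$$\omega=N^{-1/3+a},\qquad\Delta=N^{-1/3+2a},\qquad b=2+N^{-2/3+a}.$$
For each angle $\phi_j=\Delta+j\omega$ in $[\Delta,\pi-\Delta]$, put
$$u_j=2\cos\phi_j,\qquad\rho_j=\sin\phi_j,\qquad\zeta_j=\omega\rho_j,\qquad w_j=\zeta_j\rho_j.$$
The $j$th *window* is $I_j=[u_j-4\zeta_j,u_j+4\zeta_j]$. It corresponds to the angles within $(2+o(1))\omega$ of $\phi_j$, so each point lies in at most six windows.

Let $P_j$ be the spectral projector of $Y$ on $I_j$. Let $P_{\rm e}$ be its spectral projector on the points within $2\Delta^2$ of $\pm2$. These sets together cover $[-b,b]$. Throughout the main proofs we work on the event of Lemma 1 below.

### Proof of Theorem 1

*(a)* Let $f_*=\max_{[-b,b]}|f|$, attained at $b\cos\psi_*$ with $\psi_*\in[0,\pi]$. The trigonometric polynomial $f(b\cos\psi)$ has zero derivative at $\psi_*$. By Bernstein's inequality, its second derivative is at most $T^2f_*$ in modulus.

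If $2\cos\phi=b\cos\psi$ with $\phi,\psi\in[0,\pi]$, then $|\phi-\psi|\le C\sqrt{b-2}\le\Delta$. Hence
$$|f(2\cos\phi)|\ge f_*\big(1-\tfrac12T^2(|\phi-\psi_*|+\Delta)^2\big).\tag{2}$$
Some window $I_{j_*}$ has all its angles within $2\Delta$ of $\psi_*$. Thus
$$|f|\ge f_*(1-5T^2\Delta^2)\quad\text{on }I_{j_*}.\tag{3}$$
By Lemma 1(ii), any principal submatrix of $P_{j_*}$ of size $K+1$ is positive definite. The window therefore contains at least $K+1$ eigenvalues, and $|h_{K+1}|\ge f_*(1-5T^2\Delta^2)$.

All bulk responses are at most $f_*$ in modulus. Under $\mathcal T_1$, so is at least one of the first $K$ responses. Therefore
$$|h_K|\le f_*,\tag{4}$$
which proves (a).

*(b)* Let $k=\lfloor(T-2)/4\rfloor$, and define the approximate step function
$$S(y)=\sum_{j=k+1}^{2k+1}\binom{2k+1}jy^j(1-y)^{2k+1-j}.$$
It satisfies $S(1-y)=1-S(y)$, and $|S(y)|\le(8|y|)^{k+1}$ for $|y|\le1$. With $\mu=1-\lambda$ and $\bar\mu=p/(p+Kr)$, put
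$$s(\lambda)=S\Big(\frac{\mu(1-\mu)}{\bar\mu(1-\bar\mu)}\Big),\qquad s^0(\lambda)=S\Big(\frac{\mu(\mu-\bar\mu)}{1-\bar\mu}\Big).$$
Both have order $T$. Since $k+1\ge T/5$, Lemma 1(iii) gives
$$\Big\|s(L)-\sum_{i=2}^Kv_iv_i^\top\Big\|\le N^{-T/15},\qquad\|s^0(L)-v_1v_1^\top\|\le N^{-T/15}.\tag{5}$$

Let $\ell$ be the affine map with $\ell(\lambda_{K+1})=-1$ and $\ell(\lambda_{N-1})=1$. By Lemma 1(i), $\ell(\lambda_N)\ge1+cN^{-2/3-a}$. Using the Chebyshev polynomial $\mathsf T_{T-K}$, set
$$q(\lambda)=\frac{\mathsf T_{T-K}(\ell(\lambda))}{\mathsf T_{T-K}(\ell(\lambda_N))}\prod_{i=1}^K\frac{\lambda-\lambda_i}{\lambda_N-\lambda_i}.$$
The product vanishes at the first $K$ frequencies and lies in $[0,1]$ on the bulk. Since $T-K\ge T/2$,
$$\|q(L)-v_Nv_N^\top\|\le1/\cosh(TN^{-1/3-a}).\tag{6}$$

Take $h=s+q$. It vanishes at $\lambda_1=0$, so it is not low-pass. Put $x=TN^{-1/3-\epsilon}$ and $e_T=N^{-T/15}$. The responses at $\lambda_2,\dots,\lambda_K,\lambda_N$ are within $e_T$ of one. All others have modulus at most $\operatorname{sech}(2x)+e_T$. For large $N$, uniformly in $T\ge15$, we have $e_Te^x\le2/N$, and so
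$$\operatorname{sech}x-\operatorname{sech}2x\ge c\min\{x^2,1\}e^{-x}\ge2e_T.$$
It follows that $\eta(h)\le\operatorname{sech}x$ and $\gamma(h)\le2$. ∎

### Proof of Theorem 2

*(a)* We first show that, for every window and every $O$ with $n\ge K+1$,
$$\beta_{K+1}\big((P_j)_{OO}\big)\ge n/(72N).\tag{7}$$
Let $F=(F_j)_{OO}\preceq(P_j)_{OO}$, with $F_j$ from Lemma 1(ii). Restricting to $K+1$ nodes gives $\beta_{K+1}(F)\ge w_j/3$. This proves (7) for $n\le8K$, because $w_j\ge cN^{-1+5a}$.

Now let $n>8K$. We have $\operatorname{tr}F\ge3nw_j/8$ and $\|F\|\le w_j(1/2+o(1)n)$. The top $K$ eigenvalues of $F$ thus sum to at most $nw_j/8$, and the remaining positive ones sum to at least $nw_j/4$. There are at most $\operatorname{rank}P_j\le18Nw_j$ of these. This proves (7).

Since $T\Delta\to0$, (3) and (7) give
$$\beta_{K+1}(\overline C_o)\ge nf_*^2/(80N).\tag{8}$$
Interlacing and (4) give $\beta_K(\overline C_o)\le f_*^2$, which proves (a).

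*(b)* Define
$$\Sigma_-=\sum_jw_j\min_{I_j}f^2,\qquad\Sigma_+=\sum_jw_j\max_{I_j}f^2.$$
We show that these sums are comparable. Put $g(\phi)=f(2\cos\phi)\sin\phi$ and $\mathcal I=\int_0^\pi g^2$. By (2), $\mathcal I\ge cf_*^2/T^3$. Covering $[0,\pi]$ by the windows and the two ends gives $\mathcal I\le C\Sigma_++Cf_*^2\Delta^3$. As $T\Delta\to0$, we obtain
$$cf_*^2/T^3\le\mathcal I\le C\Sigma_+.\tag{9}$$

On the angular interval of a window, $\max g^2\le2\min g^2+C\omega\int g'^2$ and $\sin\phi=(1+o(1))\rho_j$. Also, $g$ is a sine polynomial of degree at most $T+1$, so $\int_0^\pi g'^2\le(T+1)^2\mathcal I$. Multiplying by $\omega$ and summing over the windows yields
$$\Sigma_+\le3\Sigma_-+C\omega^2T^2\mathcal I.$$
By (9) and $\omega T\to0$, this gives $\Sigma_+\le4\Sigma_-$.

Next, $\sum_j(\min_{I_j}f^2)F_j\preceq6f(Y)^2$. Restricting this inequality to $K+1$ observed nodes gives
$$\beta_{K+1}(\overline C_o)\ge\Sigma_-/18.\tag{10}$$

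Under $\mathcal T_1$, choose $i_0\le K$ with $|h(\lambda_{i_0})|\le f_*$, and set
$$Q=h(\lambda_{i_0})^2v_{i_0}v_{i_0}^\top+\sum_{i>K}h(\lambda_i)^2v_iv_i^\top.$$
Then $\|Q\|\le f_*^2$. Since $h(L)^2-Q$ has rank at most $K-1$, we have $\beta_K(\overline C_o)\le\|Q_{OO}\|$. Lemma 1 and (9) give
$$\max_iQ_{ii}\le Cf_*^2N^{-1+7a}+18\Sigma_+\le C\Sigma_-.$$

We use the matrix Chernoff bound for sampling without replacement [12]. Consider a sum of $n$ matrices sampled from a family of positive semidefinite $N\times N$ matrices of norm at most $R$, and suppose its expectation has norm $\mu_*$. The norm of the sum exceeds $t\ge2e\mu_*$ with probability at most $N2^{-t/R}$.

Apply this to $\sum_{i\in O}Q^{1/2}e_ie_i^\top Q^{1/2}$, whose norm is $\|Q_{OO}\|$. With probability at least $1-1/N$,
$$\|Q_{OO}\|\le C\big(nf_*^2/N+\Sigma_-\log N\big).$$
Together with (8) and (10), this proves (b). ∎

### Proof of Corollary 1

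Adding $\sigma^2I$ preserves the inequalities of Theorem 2. The claim under $\mathcal T_1$ then follows from the last inequality in Lemma 3.

For $\mathcal T_0$, we use a sampling estimate. If $u,u'$ are unit vectors and $O$ is uniform, then
$$\frac Nn\sum_{i\in O}u_iu_i'\quad\text{has mean }u^\top u'\text{ and variance at most }\frac Nn\|u\|_\infty^2.\tag{11}$$
By Lemma 1(iii), the Gram matrix of $E_ov_1,\dots,E_ov_K$ is $(n/N)(I+o(1))$ w.h.p. Lemma 3 now gives
$$\beta_K(\widehat C_o)\ge(1-o(1))\frac nNh_K^2,\qquad\beta_{K+1}(\widehat C_o)\le3(h_{K+1}^2+\sigma^2)\Big(1+\frac nM\Big).$$
Condition (1) therefore implies the output $\mathcal T_0$. ∎

### Proof of Theorem 3

Put $\Gamma=N^{C_0+1}$ and $C_1=\lceil10C_0+10\rceil$. Take $s,s^0$ from (5) with order $15C_1$, and take $q$ from (6) with order $T$. Draw $\tau$ uniformly from $[1,2]$, independently of everything else, and define
$$h^0=\Gamma s+\tau s^0,\qquad h^1=\Gamma s+\tau q.$$
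Up to errors $O(\Gamma N^{-C_1})$, both filters have response $\Gamma$ on $v_2,\dots,v_K$. They have response $\tau$ on $v_1$ and $v_N$, respectively, and zero elsewhere. This proves (a).

Write $V=E_o[v_2,\dots,v_K]$, $u^0=E_ov_1$ and $u^1=E_ov_N$. Decompose $u^i=V\alpha^i+u_\perp^i$, where $V^\top u^i_\perp=0$. Lemma 1 gives $\|v_N\|_\infty^2\le CN^{-1+7a}$. Since $n\ge N^{10a}$, (11) shows that w.h.p.
$$\|\alpha^i\|\le1,\qquad\|u^i_\perp\|^2=(1+o(1))n/N,\qquad i=0,1.$$

Condition on such $G$ and $O$. Let $C^i$ be the covariance of one observation under $h^i$ given $\tau$, and set
$$C_*^i=\Gamma^2VV^\top+\tau^2u_\perp^i(u_\perp^i)^\top+\sigma^2I.$$
We have $\|(C^i_*)^{-1/2}V\alpha^i\|\le1/\Gamma$ and $\|(C^i_*)^{-1/2}\tau u^i_\perp\|\le1$. Consequently,
$$\big\|(C_*^i)^{-1/2}C^i(C_*^i)^{-1/2}-I\big\|_{\rm F}\le\frac C\Gamma+\frac{C\sqrt n\,\Gamma^2N^{-C_1}}{\sigma^2}=o(M^{-1/2}).$$
By the formula for Gaussian relative entropy and Pinsker's inequality, replacing $C^i$ by $C^i_*$ changes the law of all $M$ samples by $o(1)$ in total variation.

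For Gaussian data, the law of the sample spectrum depends only on the spectrum of the covariance. For both values of $i$, the spectrum of $C_*^i$ is the same function of $V$ and $\tau\|u_\perp^i\|$. The two laws of $\tau\|u^i_\perp\|$ are uniform on intervals that differ by a factor $1+o(1)$. Their total variation distance is $o(1)$. Averaging over $G$ and $O$ proves (b). ∎

### Technical Lemmas

We write $\xi\prec\chi$, or $\xi=O_\prec(\chi)$, if $\mathbb P(|\xi|>N^\kappa\chi)\le N^{-\kappa'}$ for all fixed $\kappa,\kappa'>0$ and all large $N$. Hoeffding's inequality gives $\|\Xi\|\prec N^{-1/2}$.

The matrix $W$ is a generalized Wigner matrix. Its entries are independent up to symmetry, centered and bounded by $C/\sqrt N$. Their variances are of order $1/N$ and sum to one in each row. Let $m(z)$ be the Stieltjes transform of the semicircle law, and put
$$\Psi(z)=\sqrt{\frac{\operatorname{Im}m(z)}{N\operatorname{Im}z}}+\frac1{N\operatorname{Im}z}.$$
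We use three published facts about such matrices.

- **Isotropic law and delocalization [13].** For deterministic unit vectors $x,y$, we have $x^\top(W-z)^{-1}y-m(z)x^\top y\prec\Psi(z)$, uniformly for $|\operatorname{Re}z|\le3$ and $N^{-2/3}\le\operatorname{Im}z\le1$. Each unit eigenvector $u$ satisfies $x^\top u\prec N^{-1/2}$.
- **Rigidity [14].** The largest eigenvalue is $2+O_\prec(N^{-2/3})$, and the two smallest are $-2+O_\prec(N^{-2/3})$.
- **Edge universality [15].** On the scale $N^{-2/3}$, the two smallest eigenvalues have the same limiting joint law as for the Gaussian orthogonal ensemble. In particular, their gap exceeds $2N^{-2/3-a}$ w.h.p.

Put $\tilde Z=\sqrt{K/N}\,Z$. Then $X=W+\tilde Z\Theta\tilde Z^\top$, where $\Theta\succ0$ and $\|\Theta^{-1}\|\le CN^{-1/2}$. Let $R(z)=(X-z)^{-1}$. Since $|m|\asymp1$, Woodbury's identity gives, on the same domain,
$$x^\top R(z)y=m(z)\,x^\top(I-\tilde Z\tilde Z^\top)y+O_\prec\big(\Psi(z)+N^{-1/2}\big).\tag{12}$$

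**Lemma 1.** *Under A1, the following hold w.h.p., uniformly in all indices.*

*(i) $|t_i|\le b$ for $i>K$. Also, $t_N\le-2+\Delta^2$ and $t_{N-1}-t_N\ge N^{-2/3-a}$.*

*(ii) There are symmetric matrices $F_j\preceq P_j$ with*
$$(F_j)_{ik}=w_j\big(\tfrac12\mathbb 1_{i=k}+o(1)\big).$$
*Moreover, $(P_j)_{ii}\le18w_j$ and $(P_{\rm e})_{ii}\le CN^{-1+7a}$.*

*(iii) The number $1-\lambda_i$ equals one for $i=1$. It is within $N^{-2/5}$ of $\bar\mu$ for $2\le i\le K$, and within $N^{-2/5}$ of zero for $i>K$. For $i\le K$, $\|v_i\|_\infty\le C/\sqrt N$.*

*Proof.* We use Lemma 2 below, with $\theta=N^{-1/6+a/4}$.

*(i)* By rigidity and interlacing, all eigenvalues of $X$ except the top $K$ have modulus at most $2+N^{-2/3+a/2}$. On their eigenspace, $\Lambda_2^2\preceq2(b-X)$. Lemma 2 shows that $b(I+\Xi)-X$ is nonnegative on this subspace of codimension $K$. This matrix is congruent to $b-Y$, so $t_{K+1}\le b$.

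At the lower edge, $\Lambda_{-2}^2\preceq2(X+b)$ on the whole space. Hence
$$(1-C\theta)(X+b)\preceq X+b(I+\Xi)\preceq(1+C\theta)(X+b).$$
By the min-max principle, corresponding eigenvalues of $Y+b$ and $X+b$ differ by a factor $1+O(\theta)$. In particular, $t_N\ge-b$.

Since $X\succeq W$, each eigenvalue of $X$ is at least the corresponding eigenvalue of $W$. Let $u$ be the bottom eigenvector of $W$. The test vector $u-\tilde Z\tilde Z^\top u$ gives
$$\beta_N(X)\le\beta_N(W)+C\|\tilde Z^\top u\|^2=\beta_N(W)+O_\prec(N^{-1}).$$
It follows that
$$t_N=\beta_N(W)+O(\theta N^{-2/3+a}),\qquad t_{N-1}\ge\beta_{N-1}(W)-O(\theta N^{-2/3+a}).$$
These errors are $o(N^{-2/3-a})$. Rigidity and edge universality complete (i).

*(ii)* Fix $j$, write $\rho=\rho_j$, and let $z=u_j+i\zeta$ with $\zeta\in\{\zeta_j,4\zeta_j\}$. We claim that, uniformly,
$$\operatorname{Im}\big[(Y-z)^{-1}\big]_{ik}=\rho\,(\mathbb 1_{i=k}+o(1)).\tag{13}$$
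Here $\zeta=o(\rho^2)$, so $\operatorname{Im}m(z)=(1+o(1))\rho$. Also, $\Psi(z)\le CN^{-1/3}\le CN^{-2a}\rho$. By (12) and a union bound, (13) holds with $R=R(z)$ in place of $(Y-z)^{-1}$.

To transfer it, write
$$(Y-z)^{-1}=(I+\Xi)^{1/2}\tilde R(I+\Xi)^{1/2},\qquad\tilde R=(X-z-z\Xi)^{-1}.$$
For any real symmetric $H$ and real $x$, we have $\operatorname{Im}x^\top(H-z)^{-1}x=\zeta\|(H-z)^{-1}x\|^2$. The matrix $\Xi$ is diagonal and has norm $o(1)$. By polarization, it therefore suffices to prove
$$\zeta\|(\tilde R-R)x\|^2=o(\rho)\tag{14}$$
for all real unit vectors $x$ supported on at most two coordinates.

If $\rho\ge N^{-1/6}$, then $\|R\|\|\Xi\|=o(1)$. In this case (14) follows from $\tilde R=(I-zR\Xi)^{-1}R$.

If $\rho<N^{-1/6}$, let $e=\pm2$ be the nearer edge and put $\Lambda=\Lambda_e$. Lemma 2 gives $\Xi=\Lambda\mathcal E\Lambda$ with $\|\mathcal E\|\le\theta$. For real $t$, we have $|t-e|+N^{-2/3}\le|t-z|+C\rho^2$. Therefore
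$$\|\Lambda R\Lambda\|\le C\rho/\omega,\qquad\zeta\|R\Lambda\|^2\le C\rho/\omega,$$
$$\|\Lambda Rx\|^2\le x^\top|R|x+C\rho^2/\omega\le C\log N.$$
The last step uses (12) and
$$|R|\preceq CI+C\sum_{k\ge0:\,2^k\zeta\le1}\operatorname{Im}R(u_j+i2^k\zeta).$$
Since $\theta\rho/\omega=o(1)$, the identity
$$\tilde R-R=zR\Lambda\mathcal E(I-z\Lambda R\Lambda\mathcal E)^{-1}\Lambda R$$
bounds the left side of (14) by $C\rho\theta^2\log N/\omega=C\rho N^{-a/2}\log N$. This proves (13).

Now define
$$F_j=\zeta_j\operatorname{Im}\Big[(Y-u_j-i\zeta_j)^{-1}-\tfrac12(Y-u_j-4i\zeta_j)^{-1}\Big].$$
The corresponding scalar function is at most one and is negative outside $I_j$. Thus $F_j\preceq P_j$, and (13) gives its entries.

The bound on $(P_j)_{ii}$ follows from $P_j\preceq17\zeta_j\operatorname{Im}(Y-u_j-i\zeta_j)^{-1}$. Finally, the eigenvalues in $P_{\rm e}$ lie within $C\Delta^2$ of the first or last window center. Applying (13) at those two centers gives $(P_{\rm e})_{ii}\le C\Delta^4/\omega=CN^{-1+7a}$.

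*(iii)* We have $\lambda_1=0$ and $\|I-L-ZBZ^\top/d\|\prec N^{-1/2}$. The nonzero eigenvalues of $ZBZ^\top/d$ are $1$ and $\bar\mu$, the latter with multiplicity $K-1$. Weyl's inequality gives the eigenvalue bounds. Every row of $I-L$ has norm at most $C/\sqrt N$, so $v_i=(I-L)v_i/(1-\lambda_i)$ gives the last claim. ∎

The next lemma controls the degree fluctuations relative to the distance from a spectral edge.

**Lemma 2.** *For $e=\pm2$, let $\Lambda_e=(|X-e|+N^{-2/3})^{1/2}$. Under A1, w.h.p.,*
$$\|\Lambda_e^{-1}\Xi\Lambda_e^{-1}\|\le N^{-1/6+a/4}.$$

*Proof.* Let $z=e+i\zeta$ and $z'=e+i\zeta'$, where $\zeta,\zeta'\in[N^{-2/3},1]$. Put $\chi=\sqrt{\zeta\zeta'}$. We first prove
$$\mathbb E\operatorname{tr}\big(\Xi\operatorname{Im}R(z)\,\Xi\operatorname{Im}R(z')\big)\le N^{o(1)}\chi.\tag{15}$$
The trace is a constant multiple of $N^{-1}\sum_{i,j}g_ig_j\Phi_{ij}$, where
$$g_i=\sum_kW_{ik}\prec1,\qquad\Phi_{ij}=\operatorname{Im}R_{ij}(z)\operatorname{Im}R_{ij}(z').$$

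At the edge, $\operatorname{Im}m(z)+\Psi(z)\le C\sqrt\zeta$. For deterministic real vectors $x,y$ of bounded norm, (12) gives
$$x^\top R(z)y\prec1,\qquad\operatorname{Im}x^\top R(z)y\prec\sqrt\zeta.$$
These bounds hold uniformly when one entry of $W$ and its mirror entry vary in $[-C/\sqrt N,C/\sqrt N]$. Indeed, the new bilinear forms are Neumann series in the old ones, with ratio $O_\prec(N^{-1/2})$.

A derivative of $R_{ij}$ in directions of the form $xy^\top+yx^\top$ is a sum of products of such forms. The imaginary part of each product is $O_\prec(\sqrt\zeta)$. Consequently,
$$\Phi_{ij}\text{ and its derivatives of bounded order in such directions are }O_\prec(\chi).\tag{16}$$
Exceptional events do not affect the expectations below, because $\|R\|\le N$. The terms with $i=j$ already contribute at most $N^{o(1)}\chi$ to (15).

For the other terms, let $\partial_{ik}$ denote differentiation in $W_{ik}=W_{ki}$, and define
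$$\mathcal D_i=\sum_k\mathbb E[W_{ik}^2]\,\partial_{ik}+\frac12\sum_k\mathbb E[W_{ik}^3]\,\partial_{ik}^2.$$
Taylor's formula in each entry gives the standard cumulant expansion
$$\mathbb E[g_iF]=\mathbb E[\mathcal D_iF]+O\Big(N^{-2}\sum_k\mathbb E\sup|\partial_{ik}^3F|\Big),\tag{17}$$
where each supremum is over $|W_{ik}|\le C/\sqrt N$.

The first sum in $\mathcal D_i$ is $N^{-1/2}$ times a derivative in a direction $e_iy^\top+ye_i^\top$, with $y$ deterministic and $\|y\|\le C$. The coefficients in the second sum have total modulus $O(N^{-1/2})$. By (16),
$$\mathcal D_j\mathcal D_i\Phi_{ij}\prec\chi/N.$$
For $i\ne j$, we have $\partial_{ik}g_j=\mathbb 1_{k=j}$, and hence
$$\mathcal D_i(g_j\Phi_{ij})=g_j\mathcal D_i\Phi_{ij}+O_\prec(\chi/N).$$
Apply (17) to $F=g_j\Phi_{ij}$, and then, with index $j$, to $F=\mathcal D_i\Phi_{ij}$. Both remainders are at most $N^{-1+o(1)}\chi$ by (16). Thus $|\mathbb E[g_ig_j\Phi_{ij}]|\le N^{-1+o(1)}\chi$, and summing proves (15).

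Now set $\kappa_k=2^kN^{-2/3}$ for all $k\ge0$ with $\kappa_k\le1$. Let $\Pi_k$ be the spectral projector of $\Lambda_e^2$ on $[\kappa_k,2\kappa_k)$. Then $\Pi_k\preceq5\kappa_k\operatorname{Im}R(e+i\kappa_k)$.

The trace in (15) is nonnegative, so Markov's inequality applies to it for all $O(\log^2N)$ pairs $(k,l)$. Combine the result with $\|\Xi\|\prec N^{-1/2}$. Writing $u=\kappa_k\kappa_l$, we obtain w.h.p.
$$\frac{\|\Pi_k\Xi\Pi_l\|^2}{\kappa_k\kappa_l}\le N^{a/4}\min\Big\{\sqrt u,\frac1{Nu}\Big\}\le N^{-1/3+a/4}.$$
On the remaining spectral subspace, $\Lambda_e\succeq I$. Blocks of $\Lambda_e^{-1}\Xi\Lambda_e^{-1}$ that involve this subspace have norm at most $N^{1/3}\|\Xi\|\prec N^{-1/6}$. Summing the norms of all blocks proves the lemma. ∎

The last lemma collects standard Gaussian estimates in the form used above.

**Lemma 3.** *Let $\widehat C$ be the sample covariance of $M$ independent $\mathcal N(0,\Sigma)$ vectors in dimension at least $K+1$. Write $\ell_k=\beta_k(\Sigma)$, $\hat\ell_k=\beta_k(\widehat C)$ and $\tau_k=\sum_{j\ge k}\ell_j$. As $M\to\infty$, with probability tending to one uniformly in $\Sigma$,*
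$$(1-o(1))\ell_k\le\hat\ell_k\le3(\ell_k+\tau_k/M),\qquad k\le K+1.$$
*If $\ell_{K+1}\ge\vartheta\ell_K$ for some $\vartheta\in[0,1]$, then also $\hat\ell_{K+1}\ge\vartheta\hat\ell_K/7$.*

*Proof.* For the lower bound, restrict to the top $k$ eigenvectors of $\Sigma$ and apply the law of large numbers after whitening.

For the upper bound, project away the top $k-1$ eigenvectors. By the Chevet–Gordon inequality and Gaussian concentration, the projected data matrix has norm at most $\sqrt{\tau_k}+\sqrt{\ell_k}(\sqrt M+M^{1/4})$ with probability $1-o(1)$. The min-max principle gives the bound.

For the last claim, assume $\ell_K>0$, since otherwise $\hat\ell_K=0$. If $\tau_K\le M\ell_K$, then $\hat\ell_K\le6\ell_K$, and the claim follows from the lower bound.

If $\tau_K>M\ell_K$, then $\hat\ell_K\le6\tau_K/M$. Project the first $K+1$ samples away from the top $K-1$ eigenvectors. Their Gram matrix has mean $\tau_KI$, and each entry has variance at most $2\ell_K\tau_K\le2\tau_K^2/M$. Hence $\hat\ell_{K+1}\ge(1-o(1))\tau_K/M$ with probability $1-o(1)$, which gives the claim. ∎
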